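# EXACT PERFORMANCE GUARANTEES OF THE STEEPEST SWAP AND GREEDY ALGORITHMS FOR MINIMIZING A NONDECREASING SUPERMODULAR SET FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonnegative nondecreasing supermodular function of steepness at most $\theta\in(0,1)$ is to be minimized over the sets of $p$ elements. We show that $p$ steepest swaps from any starting set give the ratio $1/(1-\theta)$, and we find the exact worst-case ratio, taken over all $p$, as a function of the weight of the starting set. For every $p$ we also find the exact ratio of the greedy algorithm, with or without subsequent swaps. Its supremum is $1+\frac1{1-\theta}+\frac{\ln(1-\theta)}{\theta}$, which is below Il'ev's bound for every $\theta$.

**AMS Subject Classification:** 90C27, 68W25

**Key Words:** supermodular set function, steepness, local search, greedy algorithm, performance guarantee

## 1. Introduction and Concepts

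Let $I=\{1,\dots,n\}$, and let $f:2^I\to\mathbb R$ be nonnegative, nondecreasing and supermodular, so that
$$f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq I).$$
Given an integer $1\le p<n$, our problem is
$$\min\{f(X): X\subseteq I,\ |X|=p\}. \tag{1}$$
Replacing sets by their complements turns (1) into the problem for nonincreasing functions, which contains the $p$-median problem.

We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ can only increase the ratio of a solution to the optimum. For $x\in X$ put
$$d_x(X)=f(X)-f(X\setminus\{x\}),\qquad w_x=d_x(\{x\}),\qquad \ell_x=d_x(I).$$
We call $w(X)=\sum_{x\in X}w_x$ the *weight* of $X$, and define $\ell(X)$ in the same way. Throughout, $\theta\in(0,1)$ is fixed and $f$ has *steepness* at most $\theta$. This means that $\ell_x\le Kw_x$ for all $x$, where
$$t=\frac{\theta}{1-\theta},\qquad K=1+t=\frac1{1-\theta}.$$

Il'ev [2] proved that the greedy algorithm has ratio at most $\frac1t\big[(1+t/p)^p-1\big]<(e^t-1)/t$. Il'ev and Linker [3] stated an extension to comatroids, to which a counterexample was given in [4]. The bound $1+t$ for the greedy algorithm follows from [5]. Sviridenko, Vondrák and Ward [8] obtained $1+t/e+\varepsilon$ by randomized algorithms guided by an auxiliary function, and showed that polynomially many evaluations of $f$ cannot give a smaller constant.

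Zhe, Zhang, Wang and He [9] studied the algorithm that starts from an arbitrary $p$-set $X_0$ and repeatedly makes the best swap of two elements. They proved the ratio $\frac1{1-\varepsilon}\big[1+\frac{\theta}{(1-\theta)^2}\big]$. Their proof bounds the number of iterations by $\frac{n}{(1-\theta)\varepsilon}\log\frac{f(X_0)}{f(X^*)}$, where $X^*$ is optimal.

The analysis in [9] uses only the approximate local optimality of the last set. It uses neither the choice of $X_0$ nor the fact that each swap is the best one. We ask: *exactly how much do the steepest rule and the starting set contribute?* The answers are as follows, where exactness refers to the worst case over all $n$ and $p$ unless stated otherwise.

- From any start, $\min\{p,n-p\}$ steepest swaps give the ratio $1+t$. Neither the ratio nor the number of swaps can be reduced.
- For starts of weight at most $\omega f(X^*)$ we find the exact ratio $R(\omega)$. It is below $1+t$ precisely when $\omega<1+\theta$.
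- The $p$ lightest elements form a start with $\omega=1$, and $R(1)=1+\frac58t+O(t^2)$. The steepest rule is essential here: arbitrary improving swaps from this start guarantee only $1+t$.
- For every $p$, the exact ratio of the greedy algorithm is $\Gamma_p=\frac1p\sum_{i<p}\min\{(1+t/p)^i,1+t\}$, and subsequent swaps do not lower it. The supremum $\Gamma$ of these ratios is smaller than both $(e^t-1)/t$ and $1+t$.

| Guarantee | $\theta=0.5$ | $\theta=0.75$ | $\theta=0.9$ |
|---|---|---|---|
| swaps, bound of [9] as $\varepsilon\to0$ | 3 | 13 | 91 |
| greedy, bound of [2] | 1.718 | 6.362 | 900.2 |
| steepest swaps, any start (exact) | 2 | 4 | 10 |
| steepest swaps, starts with $\omega=1$ (exact) | 1.671 | 3.210 | 8.469 |
| greedy, with or without swaps (exact) | 1.614 | 3.152 | 8.442 |

These results concern the two classical algorithms guided by $f$ itself, and the constants are larger than the oracle optimum $1+t/e$. For the particular start formed by the $p$ lightest elements, we claim $R(1)$ only as an upper bound.

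Section 2 bounds sums of marginal values along a sequence of sets. Section 3 applies these bounds to the swap algorithm, and Section 4 treats the greedy start.

We write $X+y$ for $X\cup\{y\}$, $X-x$ for $X\setminus\{x\}$, and $f(B\mid A)$ for $f(A\cup B)-f(A)$. The optimal value of (1) is $F=f(X^*)$.

## 2. Some Properties of Supermodular Set Functions along a Sequence of Sets

**Lemma 1.** *If $x\in X\subseteq Y$, then $w_x\le d_x(X)\le d_x(Y)\le \ell_x$. If $A\cap B=\emptyset$ and $A'\subseteq A$, then $f(B\mid A')\le f(B\mid A)$ and*
$$\sum_{x\in B}d_x(A+x)\le f(B\mid A)\le\sum_{x\in B}d_x(A\cup B).$$
*In particular, $w(B)\le f(B)\le \ell(B)\le Kw(B)$.*

**Proof.** Supermodularity for the sets $X$ and $Y-x$ gives $d_x(X)\le d_x(Y)$. The other statements follow by adding the elements of $B$ one at a time. $\square$

For a set $X$, define the largest saving from a deletion and the smallest cost of an insertion:
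$$m(X)=\max_{x\in X}d_x(X),\qquad \rho(X)=\min_{y\notin X}d_y(X+y).$$

**Lemma 2.** *Let $X_0,X_1,\dots$ be nonempty sets with $|X_i\setminus X_{i+1}|\le1$, and let $Y\subseteq X_0$ with $|Y|=k\ge1$. Then for $0\le j\le k$,*
$$\sum_{i<j}m(X_i)\ge\frac jk f(Y).$$

**Proof.** We use induction on $j$, for all sequences and all $Y$. Put $m=m(X_0)$. By Lemma 1,
$$m\ge\max_{y\in Y}d_y(Y)\ge f(Y)/k,$$
which settles $j\le1$. Let $j\ge2$. If $Y\subseteq X_1$, the induction hypothesis for $X_1,X_2,\dots$ and $Y$ finishes the proof.

Otherwise $Y\cap X_1=Y-y$ for some $y$, and $f(Y-y)\ge f(Y)-m$. The induction hypothesis for $Y-y$ gives
$$\sum_{i<j}m(X_i)\ge m+\frac{j-1}{k-1}\big(f(Y)-m\big).$$
The right side is nondecreasing in $m$, and at $m=f(Y)/k$ it equals $\frac jkf(Y)$. $\square$

For integers $0\le j\le k$ and reals $u,c\ge0$, put
$$S_k^j(u,c)=\frac1k\sum_{i=0}^{j-1}\min\Big\{u\Big(1+\frac tk\Big)^i,\ c\Big\},\qquad V(u,c)=\int_0^1\min\{ue^{ts},c\}\,ds,$$
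with $S_k^0=0$. Both functions are nondecreasing in $u$ and $c$, and both are homogeneous of degree one. Since $(1+t/k)^i\le e^{ts}$ for $s\ge i/k$,
$$S_k^k(u,c)\le V(u,c). \tag{2}$$
For $1\le u\le c\le K$ we have $\ln(c/u)<t$, and integration gives
$$V(u,c)=c-\frac{c\ln(c/u)-(c-u)}{t}.$$

**Lemma 3.** *Let $1\le j\le k$ and $0\le k\rho\le u\le c$. Then*

(a) $\rho+S_k^{j-1}(u+t\rho,\,c)\le S_k^j(u,c)$;

(b) $\rho+S_{k-1}^{j-1}(u-\rho,\,c-\rho)\le S_k^j(u,c)$.

**Proof.** The first term of $S_k^j(u,c)$ is $u/k\ge\rho$, and $u+t\rho\le u(1+t/k)$. This proves (a), and also (b) for $j=1$.

Let $j\ge2$. The numbers $u(1+t/k)^i$ are nondecreasing in $i$, so the binomial theorem gives
$$S_k^j(u,c)=\min_{0\le h\le j}\Big\{u\Big(\frac hk+P_k(h)\Big)+c\,\frac{j-h}k\Big\},\qquad P_k(h)=\sum_{r=2}^h\binom hr\frac{t^{r-1}}{k^r}. \tag{3}$$
As $u\le c$, the minimum is attained at some $h\ge1$. Fix this $h$ and put
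$$\lambda=\frac{j-h}k,\qquad \alpha=\frac{h-1+\lambda}{k-1}.$$

Now apply (3) to $S_{k-1}^{j-1}(u-\rho,c-\rho)$. Bound the minimum by the average of the terms with indices $h$ and $h-1$, taken with weights $\lambda$ and $1-\lambda$. If $h=j$, then $\lambda=0$, so only admissible indices are used. Since $(j-h-\lambda)/(k-1)=\lambda$, we obtain
$$S_{k-1}^{j-1}(u-\rho,c-\rho)\le(u-\rho)(\alpha+\bar P)+(c-\rho)\lambda,$$
where $\bar P=\lambda P_{k-1}(h)+(1-\lambda)P_{k-1}(h-1)$.

We have $1-\lambda\ge h/k$. Hence, for $2\le r\le h$,
$$\lambda\binom hr+(1-\lambda)\binom{h-1}r=\binom hr\Big(1-\frac{(1-\lambda)r}h\Big)\le\binom hr\Big(1-\frac rk\Big)\le\binom hr\Big(1-\frac1k\Big)^r.$$
Thus $\bar P\le P_k(h)$, and the left side of (b) is at most
$$\rho(1-\alpha-\lambda)+u\alpha+uP_k(h)+c\lambda .$$
Here $1-\alpha-\lambda=1-\frac{j-1}{k-1}\ge0$ and $\rho\le u/k$. The first two terms therefore add up to at most $\frac uk\big(1-\lambda+(k-1)\alpha\big)=uh/k$. By the choice of $h$, this proves (b). $\square$

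For growing sets and without the cap $c$, the next estimate is the one underlying the greedy analyses of Conforti and Cornuéjols [1] and Il'ev [2]. We need the cap, and we must allow elements to leave. A clipped exponential also occurs, for a different problem, in Pedramfar and Aggarwal [7].

**Lemma 4.** *Let $X_0,X_1,\dots$ be proper subsets of $I$. Suppose that for each $i$ either $X_{i+1}=X_i$, or $X_{i+1}\setminus X_i$ is a single element $y$ with $w_y\le\rho(X_i)$. Let $B\subseteq I\setminus X_0$ with $|B|=k$. Then for $0\le j\le k$,*
$$\sum_{i<j}\rho(X_i)\le S_k^j\big(f(B\mid X_0),\ \ell(B)\big).$$

**Proof.** We use induction on $j$, the case $j=0$ being trivial. Put $u=f(B\mid X_0)$, $c=\ell(B)$ and $\rho=\rho(X_0)$. By Lemma 1, $0\le k\rho\le u\le c$.

If $X_1=X_0$, then $f(B\mid X_1)=u$. If the new element $y$ is outside $B$, then
$$f(B\mid X_1)\le f(B\mid X_0+y)=u+d_y\big((X_0\cup B)+y\big)-d_y(X_0+y)\le u+tw_y\le u+t\rho.$$
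In both cases, apply the induction hypothesis to $X_1,X_2,\dots$ and $B$, and then Lemma 3(a).

If $y\in B$, then $\ell_y\ge d_y(X_0+y)\ge\rho$. Hence $\ell(B-y)\le c-\rho$ and
$$f(B-y\mid X_1)\le f(B-y\mid X_0+y)=u-d_y(X_0+y)\le u-\rho.$$
Apply the induction hypothesis to $X_1,X_2,\dots$ and $B-y$, and then Lemma 3(b). $\square$

## 3. The Steepest Swap Algorithm and its Performance Guarantee

The following is the algorithm of [9] without its threshold $\varepsilon$, which is restored in Remark 1.

**Step i.** Take a set $X_0\subseteq I$ with $|X_0|=p$, and put $i=0$.

**Step ii.** Choose $x\in X_i$ and $y\notin X_i$ for which $f(X_i-x+y)$ is smallest.

**Step iii.** If $f(X_i-x+y)\ge f(X_i)$, return $X_i$. Otherwise put $X_{i+1}=X_i-x+y$, increase $i$ by one, and go to Step ii.

After the algorithm stops, we continue the sequence by $X_{i+1}=X_i$.

**Theorem 1.** *For every start $X_0$ and every $i\ge\min\{p,n-p\}$,*
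$$f(X_i)\le\int_0^1\min\Big\{\big(F+\ell(X_0)-f(X_0)\big)e^{ts},\ \ f(X_0),\ \ \ell(X^*)\Big\}\,ds. \tag{4}$$
*In particular, $f(X_i)\le F/(1-\theta)$.*

**Proof.** We first record two properties of a step. Let $x'$ attain $m(X_i)$ and let $y'$ attain $\rho(X_i)$. Whether or not the algorithm has stopped, $f(X_{i+1})\le f(X_i-x'+y')$. By Lemma 1,
$$f(X_{i+1})\le f(X_i)-m(X_i)+\rho(X_i). \tag{5}$$
If the algorithm swaps $x$ for $y$, this swap is at least as good as the swap of $x$ for $y'$. Hence
$$w_y\le d_y(X_i-x+y)\le d_{y'}(X_i-x+y')\le\rho(X_i). \tag{6}$$
Thus Lemmas 2 and 4 both apply to the sequence.

Put
$$Y=X_0\setminus X^*,\qquad B=X^*\setminus X_0,\qquad C=X_0\cap X^*,\qquad U=F+\ell(X_0)-f(X_0),$$
and let $k=|Y|=|B|\le\min\{p,n-p\}$. If $k=0$, then $f(X_i)=F$ and all three terms in (4) are at least $F$. So let $k\ge1$. By Lemma 1,
$$f(Y)\ge f(X_0)-\ell(C),\qquad f(B\mid X_0)\le F+\ell(Y)-f(X_0)=U-\ell(C).$$

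Sum (5) over the first $j\le k$ steps and use Lemmas 2 and 4. This gives
$$
\begin{aligned}
f(X_k)\le f(X_j)&\le f(X_0)-\frac jkf(Y)+S_k^j\big(f(B\mid X_0),\ell(B)\big)\\
&\le\Big(1-\frac jk\Big)f(X_0)+\frac jk\,\ell(C)+S_k^j\big(U-\ell(C),\,\ell(X^*)-\ell(C)\big)\\
&\le\Big(1-\frac jk\Big)f(X_0)+S_k^j\big(U,\ell(X^*)\big).
\end{aligned}
$$
The last inequality holds term by term, because $(1+t/k)^r\ge1$.

The numbers $\min\{U(1+t/k)^r,\ell(X^*)\}$, $0\le r<k$, are nondecreasing. Choose $j$ to be the number of them that do not exceed $f(X_0)$. Then
$$f(X_k)\le S_k^k\big(U,\ \min\{f(X_0),\ell(X^*)\}\big),$$
and (4) follows from (2). Finally, $\ell(X^*)\le KF$. $\square$

Fewer than $\min\{p,n-p\}$ swaps give no finite guarantee. Indeed, take a modular function with weight 1 on $X^*$ and an arbitrarily large weight elsewhere, and start as far from $X^*$ as possible.

Every $p$-set has weight at least $(1-\theta)F$. For $\omega>1-\theta$ define
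$$R(\omega)=\max\{V(u,c):\ 1\le u\le c\le K,\ \ u+c\le1+K\omega\}.$$

**Theorem 2.** *Let $\omega>1-\theta$.*

(a) *If $w(X_0)\le\omega F$, then $f(X_i)\le R(\omega)F$ for all $i\ge\min\{p,n-p\}$.*

(b) *No smaller constant is valid for all $n$ and $p$, even if the algorithm runs until it stops, and however it breaks ties.*

(c) *$R(\omega)=1+t$ if and only if $\omega\ge1+\theta$. Moreover,*
$$R(1)=\frac{(2+t)(z-1)}t,\qquad\text{where } z+\ln z=1+t.$$

**Proof.** (a) If $F=0$, use Theorem 1. Otherwise put
$$c=\min\Big\{\frac{f(X_0)}F,\ K\Big\},\qquad u=\min\Big\{1+\frac{\ell(X_0)-f(X_0)}F,\ c\Big\}.$$
Then $1\le u\le c\le K$ and $u+c\le1+\ell(X_0)/F\le1+K\omega$. By (4), $f(X_i)\le V(u,c)F$.

(b) By continuity it is enough to approach $V(u,c)$ when $1\le u\le c\le K$ and $u+c<1+K\omega$. Fix $\eta>0$ with $u+c+K\eta<1+K\omega$. Let $p$ be large, and in particular let $2tc/p<\eta$.

*The function.* Put $a_i=u(1+t/p)^{i-1}$, and let $h\ge0$ be the largest integer with $a_{h+1}\le c$. Then $c-a_{h+1}\le tc/p$, and $h/p\to\sigma=\ln(c/u)/t<1$ as $p\to\infty$.

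Let $I$ be the disjoint union of sets $O$, $D$ and $E=\{e_1,\dots,e_h\}$, with $|O|=|D|=p$. Split $D$ into a single element $v$, a set $D_1$ of size $h$, and the rest $D_2$. Put $\gamma=(u-1)p/|D_2|$.

We have $\gamma\le tc$ for large $p$. This is clear if $u=1$. If $u>1$, then
$$t(1-\sigma)=t-\ln(c/u)\ge(c-1)-(c-u)=u-1,$$
so $\lim\gamma\le t<tc$. Consequently the numbers
$$\beta_x=c-\frac cK\quad(x\in D_1+v),\qquad \beta_x=c-\frac{c+\gamma}K\quad(x\in D_2)$$
satisfy $0\le\beta_x\le\beta_v$. Writing $a(X)=\sum_{e_i\in X}a_i$, and taking an empty maximum to be 0, define
$$f(X)=c|X\cap D|-\max_{x\in X\cap D}\beta_x+\eta|X\cap D_1|+a(X)+|X\cap O|\,\pi(X),$$
$$\pi(X)=1+\eta+\frac{\gamma|X\cap D_2|+t\,a(X)}p .$$
Each of the five summands of $f$, with its sign, is supermodular. The marginal values are as follows.

| element | $w_x$ | upper bound on $\ell_x$ |
|---|---|---|
| $v$ | $c/K$ | $c$ |
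| in $D_1$ | $c/K+\eta$ | $c+\eta$ |
| in $D_2$ | $(c+\gamma)/K$ | $c+\gamma$ |
| $e_i$ | $a_i$ | $Ka_i$ |
| in $O$ | $1+\eta$ | $a_{h+1}+\eta\le K+\eta$ |

Hence $f$ is nondecreasing and has steepness at most $\theta$. Also $p-c\le F\le f(O)=p(1+\eta)$ and $Kw(D)\le p(u+c-1+K\eta)$. Therefore $w(D)\le\omega F$ for large $p$, and we start from $X_0=D$.

*The run.* We claim that for $0\le i\le h$ the set $X_i$ consists of $v$, all of $D_2$, the elements $e_1,\dots,e_i$, and $h-i$ elements of $D_1$. For such a set, $\pi(X_i)=a_{i+1}+\eta$, and one deletion lowers $\pi$ by at most $tc/p$. Swapping $v$ for an element of $D_1$ raises $f$ by $\eta$. In every other swap:

- the deletion saves $c+\eta$ if the deleted element is in $D_1$, and at most $c$ otherwise;
- inserting $e_j$, $j>i$, costs $a_j$;
- inserting an element of $D_1$ costs $c+\eta$;
- inserting an element of $O$ costs more than $a_{i+1}+tc/p$.

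For $i<h$ we have $a_{i+1}<c$. So every best swap replaces an element of $D_1$ by $e_{i+1}$, and it lowers $f$. This proves the claim. For $i=h$ no swap lowers $f$, because $a_{h+1}+tc/p\ge c$. The algorithm returns $X_h$, and
$$\frac{f(X_h)}p=\frac{a_1+\dots+a_h+(p-h)c-\beta_v}{p}\longrightarrow\frac{c-u}t+(1-\sigma)c=V(u,c).$$
Since $F\le p(1+\eta)$ and $\eta$ is arbitrarily small, (b) follows.

(c) In the region defining $R(\omega)$, the equality $V(u,c)=K$ requires $u=c=K$. This point is admissible exactly when $\omega\ge2-1/K=1+\theta$.

The root $z$ satisfies $1<z<K$. Put $s_0=(\ln z)/t$, so that $1-s_0=(z-1)/t$. Splitting the integral at $s_0$ gives
$$V(u,c)\le u\,\frac{e^{ts_0}-1}t+c(1-s_0)=(u+c)\,\frac{z-1}t,$$
with equality if $c=zu$. For $\omega=1$ the constraint is $u+c\le2+t$. The point $u=(2+t)/(1+z)$, $c=zu$ is admissible, because $u>1$ and $c=2+t-u<K$. $\square$

The set of the $p$ lightest elements has weight at most $w(X^*)\le F$, so Theorem 2 gives it the guarantee $R(1)<1+t$. We next show that this gain depends on the rule in Step ii.

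**Theorem 3.** *For every $r<1+t$ there is an instance in which the $p$-set $X_0$ of least weight is unique, and some sequence of improving swaps leads from $X_0$ to a set $\bar X$ with no improving swap and with $f(\bar X)>rF$.*

**Proof.** Fix $1<c<K$ and $\eta>0$ with $c/(1+\eta)>r$. Let $I$ be the disjoint union of $O$, $D$ and $E$, where $|O|=|D|=p$ and $|E|=p-1$. Put
$$f(X)=K|X\cap D|-t\min\{1,|X\cap D|\}+c|X\cap E|+|X\cap O|\Big(1+\eta+\frac tp|X\cap E|\Big).$$
This function is supermodular. On $D$, $E$ and $O$ the weights are $1$, $c$ and $1+\eta$, and the values $\ell_x$ are at most $K$, $c+t$ and $K+\eta$. So $f$ is nondecreasing, its steepness is at most $\theta$, and $X_0=D$.

Swap $p-1$ elements of $D$, one at a time, for the elements of $E$. Each swap saves $K-c$, and the resulting set $\bar X$ has value $1+c(p-1)$.

Deleting the remaining element of $D$ saves 1, and every insertion costs at least 1. Deleting an element of $E$ saves $c$, and the subsequent insertion costs $K$ or $1+\eta+t(p-2)/p$. For large $p$ both exceed $c$, so $\bar X$ has no improving swap. Since $F\le p(1+\eta)$, we have $f(\bar X)>rF$ for large $p$. $\square$

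**Remark 1.** The rule of [9] stops at $X_l$ when no swap saves more than $\delta=(1-\theta)\varepsilon f(X_l)/n$. Then (5) holds for $i\ge l$ with an additive error $\delta$. The total error in the proof of Theorem 1 is at most $k\delta\le\varepsilon f(X_l)$. Hence that algorithm satisfies Theorems 1 and 2(a) with an extra factor $1/(1-\varepsilon)$.

**Remark 2.** Inequalities (5) and (6) also hold if Step ii simply takes $x$ attaining $m(X_i)$ and $y$ attaining $\rho(X_i)$. Thus the same upper bounds are reached with $O(np)$ evaluations of $f$ in total, and without knowing $\theta$.

**Remark 3.** Lemma 2 and (5) need only supermodularity and $f(\emptyset)=0$. Apply them to $f=-g$, where $g$ is nondecreasing and submodular with $g(\emptyset)=0$, and let $g^*$ be the maximum of $g$ on $p$-sets. Taking $Y=X_0$ gives
$$g(X_p)\ge-\sum_{i<p}\rho(X_i)\ge\sum_{i<p}\frac{g^*-g(X_i)}p\ge g^*-g(X_p).$$
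So the ratio $1/2$, proved for local optima by Nemhauser, Wolsey and Fisher [6], is already reached after $p$ steepest swaps from any start.

## 4. The Greedy Start and its Performance Guarantee

The greedy algorithm begins with $G_0=\emptyset$ and puts $G_{i+1}=G_i+y$, where $y$ attains $\rho(G_i)$. It returns $G_p$.

**Theorem 4.** *For every $p$,*
$$f(G_p)\le\Gamma_pF,\qquad \Gamma_p=\frac1p\sum_{i=0}^{p-1}\min\Big\{\Big(1+\frac tp\Big)^i,\ 1+t\Big\}.$$
*Already for $n=2p$ this constant cannot be reduced, however ties are broken, and even if the swap algorithm is then run from $G_p$. Furthermore,*
$$\Gamma=\sup_p\Gamma_p=\lim_{p\to\infty}\Gamma_p=1+\frac1{1-\theta}+\frac{\ln(1-\theta)}\theta<\min\Big\{\frac{e^t-1}t,\ 1+t\Big\}.$$

**Proof.** The element $y$ added to $G_i$ satisfies $w_y\le d_y(G_i+y)=\rho(G_i)$. Lemma 4 with $B=X^*$ and $j=k=p$ therefore gives
$$f(G_p)=\sum_{i<p}\rho(G_i)\le S_p^p\big(F,\ell(X^*)\big)\le S_p^p(F,KF)=\Gamma_pF.$$

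For the lower bound, let $I$ be the disjoint union of a $p$-set $O$ and $E=\{e_1,\dots,e_p\}$. Put $a_i=\min\{(1+t/p)^{i-1},K\}$ for $1\le i\le p+1$. Then $0\le p(a_{i+1}-a_i)\le ta_i$, and $a_{p+1}=K$ by Bernoulli's inequality. For $\eta>0$ define
$$f(X)=\sum_{e_i\in X}a_i+|X\cap O|\Big(1+\eta+\sum_{e_i\in X}(a_{i+1}-a_i)\Big).$$
This function is nondecreasing and supermodular. For $e_i$ we have $w=a_i$ and $\ell=a_i+p(a_{i+1}-a_i)\le Ka_i$. For an element of $O$ we have $w=1+\eta$ and $\ell=K+\eta$. So the steepness is at most $\theta$.

Suppose that $G_i=\{e_1,\dots,e_i\}$. Inserting $e_j$ costs $a_j\ge a_{i+1}$, and inserting an element of $O$ costs $a_{i+1}+\eta$. Ties occur only between elements with $a_j=K$, and these are interchangeable. Hence $G_p=E$ and
$$\frac{f(G_p)}F\ge\frac{f(E)}{f(O)}=\frac{\Gamma_p}{1+\eta}.$$
Swapping $e_i$ for an element of $O$ changes $f(E)$ by
$$-a_i+K+\eta-(a_{i+1}-a_i)=K+\eta-a_{i+1}>0,$$
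so the swap algorithm stops at once. Letting $\eta\to0$ proves that $\Gamma_p$ is exact.

Finally, $\Gamma_p=S_p^p(1,K)\le V(1,K)$ by (2), and these sums converge to $V(1,K)$. This integral equals $2+t-\frac{1+t}t\ln(1+t)$, which is the stated expression in $\theta$. Its integrand $\min\{e^{ts},K\}$ is smaller than $K$ near $s=0$ and smaller than $e^{ts}$ near $s=1$. This gives the strict inequality. $\square$

Il'ev's bound $\frac1t\big[(1+t/p)^p-1\big]$ is the sum $\Gamma_p$ without the cap $1+t$. By Theorem 4 it is exact precisely when $(1+t/p)^{p-1}\le1+t$. For each fixed $\theta$, this condition fails for all sufficiently large $p$.
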